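# When Can Online Learning to Rank Be Hijacked? A Sharp Threshold for Attacks on Click Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank (OLTR) algorithms display lists of $K$ items and learn from clicks, which an attacker may alter after seeing the list. In stochastic bandits, such an attacker can take over every logarithmic-regret algorithm by erasing $O(\log T)$ rewards, and the same has been claimed for ranking. We show that ranking is different. For the cascade model, we give an efficient algorithm with regret $O(\log T+C)$ against any attacker who erases clicks at will and fakes clicks on up to $K-1$ items. The algorithm knows neither those items nor the attack cost $C$. Fake clicks on $K$ items defeat every algorithm. The same threshold holds in every identifiable click model in which items compete for clicks, whereas in the position-based model erasing alone suffices. We derive the general threshold from a necessary and sufficient condition for $O(\log T+C)$ regret, valid for any restriction on the attacker's edits. We also determine the optimal coefficient of $\log T$ that this protection costs when there is no attack.

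## 1 Introduction

In online learning to rank (OLTR), a learner repeatedly displays $K$ of $L$ items and improves its list from user clicks [2, 3, 4]. Whoever can tamper with the clicks may therefore control what users see. Zuo et al. [1] began the study of such attacks. They asked whether an arbitrary ranker can be attacked under a general click model, and they left the design of robust rankers open.

For multi-armed bandits the outlook is bleak. An attacker who sees the chosen arm can force a target arm on any logarithmic-regret algorithm at logarithmic cost, simply by lowering the rewards of the other arms [5, 6, 7]. A regret bound of $O(\log T+C)$, with the attack cost $C$ unknown, is therefore impossible. Existing defenses need a bound on $C$, verified feedback, or much larger regret [7, 8, 9]. Theorem 4 of [1] extends the negative conclusion to ranking under a general click model, using an attack that only erases clicks.

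However, a click in a ranked list carries information about several items. In the cascade model, an attractive item takes clicks away from the item below it. Erasing the clicks of the attractive item leaves this *shadow* in place. To remove the shadow, the attacker must fake clicks on the item below, and the learner decides which item that is. We turn this observation into a defense and determine exactly when any defense exists.

**Table 1: Summary of the settings and results.**

| Click model | What the attacker may do | Result |
|---|---|---|
| Cascade | Erase any click, fake clicks on $K-1$ items | Efficient algorithm with regret $O(\log T+C)$ (Theorem 1) |
| Any competitive model | Erase any click, fake clicks on $K-1$ items | Regret $O(\log T+C)$ (Theorem 3) |
| Any model | Erase any click, fake clicks on $K$ items | Every no-regret algorithm is hijacked (Theorem 3) |
| Position-based | Erase only | Every no-regret algorithm is hijacked (Theorem 3) |
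| Any model | Any specified set of edits | Exact criterion and optimal $\log T$ coefficient (Theorem 2) |

Here "any model" means any model satisfying (A1)–(A3) of Section 2.

**Contributions.** Table 1 lists the results. Our technical contributions are as follows.

1. We introduce *shadow estimation*, which bounds the attraction of an item using only the clicks of other items. It gives an efficient cascade algorithm whose number of mistakes per unit of attack cost is optimal up to a factor $O(K)$. In particular, Theorem 4 of [1] fails in the cascade model.
2. We characterize the click models and attacker capabilities that admit regret $O(\log T+C)$ with $C$ unknown.
3. We prove a *sharp threshold*. Whenever items compete, an attacker who erases freely can hijack all logarithmic-regret rankers if and only if it can also fake clicks on $K$ items.
4. We find the optimal regret coefficient among protected algorithms, and compute it in closed form for erasing attacks on the cascade model.

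Proofs are in the appendix.

**Related Work.** Click-poisoning attacks on particular rankers appear in [1, 10, 11]. Attackability with unrestricted edits is characterized for linear bandits in [12] and for combinatorial bandits in [13]. The attacks in Theorem 3 use the standard device of simulating another instance [6, 13]. The new part of the threshold is the matching defense.

Corruption-robust rankers [14, 15, 16] either take the budget as input or remove it with schemes developed for adversaries who commit before seeing the action. The asymptotically optimal bandit algorithm of [17] also assumes such an adversary. Closest to our positive results, Feng et al. [18] show that standard bandit algorithms tolerate arms that inflate their own rewards. Inflation cannot hide a good arm, whereas our attacker may suppress any click. Wang et al. [19] detect attacks by testing the consistency of an arm's rewards over time. Our tests compare different lists, so they also expose stationary attacks.

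Several ingredients are classical. Reading a click as evidence against the items above it goes back to [20]. Our regret coefficient is a Graves–Lai program [21] with divergences measured to a set of corrupted laws, in the spirit of [22, 23]. We approach it by testing and then committing, as in [24]. The obstruction to a defense is a form of self-confirming equilibrium [25].

## 2 Preliminaries

There are $L$ items, and $2\le K<L$. Let $\mathcal A$ be the set of ordered lists of $K$ distinct items. Item $i$ has an unknown attraction $\theta_i\in[0,1]$. In round $t\le T$ the learner displays $\mathbf a_t\in\mathcal A$, and a fresh user generates clicks $\mathbf r^0_t\in\{0,1\}^K$. The learner knows $T$. We write $\mathrm{kl}$ for the Bernoulli relative entropy and $[z]_+=\max\{z,0\}$.

**OLTR with cascade model [2].** The user scans the list from the top, clicks item $i$ with probability $\theta_i$, and leaves after the first click.

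**OLTR with position-based model [4].** Position $k$ is clicked independently with probability $\kappa_k\theta_{a_k}$, for known $1\ge\kappa_1\ge\dots\ge\kappa_K>0$.

**OLTR with general click model.** An instance is $\theta=(\theta_0,\theta_1,\dots,\theta_L)\in[0,1]^{d+L}$, where $\theta_0\in[0,1]^d$ collects any other unknown parameters. Put $\theta_{\mathbf a}=(\theta_0,\theta_{a_1},\dots,\theta_{a_K})$. On list $\mathbf a$, the clicks have law $P_\theta^{\mathbf a}=P(\theta_{\mathbf a})$ on a feasible set $\mathcal R\subseteq\{0,1\}^K$, and the expected reward is $f(\theta_{\mathbf a})$. The maps $P$ and $f$ are known. Let $v_k(u)$ be the probability of a click at position $k$ under $P(u)$.

Let $\Theta$ be the set of instances in the open cube with distinct attractions. For $\theta\in\Theta$, let $\mathbf a^*(\theta)$ list the $K$ most attractive items in decreasing order. We assume the following.

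- **(A1)** $P$ and $f$ are continuous. If $u$ lies in the open cube, then $P(u)$ has full support on $\mathcal R$, and $P(u')\ne P(u)$ for every $u'\neq u$ in the closed cube.
- **(A2)** $v_k(u)=0$ when $u_k=0$. Also, $v_k$ is strictly increasing in $u_k$ when the other coordinates lie in $(0,1)$.
- **(A3)** For $\theta\in\Theta$, the list $\mathbf a^*(\theta)$ maximizes the reward, and every maximizer is a reordering of it.

The model is **competitive** if there are positions $k\ne k'$ such that $v_k$ is strictly decreasing in $u_{k'}$ when the other coordinates lie in $(0,1)$.

With the number of clicks as the reward, the following models satisfy (A1)–(A3) and are competitive:

- the cascade model;
- the dependent click model with an unknown probability $u_0$ of leaving after a click, where $v_k=u_k\prod_{l<k}(1-u_0u_l)$;
- the multinomial logit model, where there is at most one click and $v_k=\kappa_ku_k/(1+\sum_l\kappa_lu_l)$.

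The position-based model satisfies (A1)–(A3) and is not competitive.

Finally, let $\Delta_\theta(\mathbf a)=\max_{\mathbf b}f(\theta_{\mathbf b})-f(\theta_{\mathbf a})$. The regret $R_\theta(T)=\mathbb E\sum_{t\le T}\Delta_\theta(\mathbf a_t)$ is always measured on the true instance.

## 3 Defense in the Cascade Model

We begin with the cascade model, where the defense is simple and efficient. In this section $\theta_1\ge\dots\ge\theta_L>0$ and $\Delta:=\theta_K-\theta_{K+1}>0$.

### 3.1 Threat Model

We use the protocol of [1]. The attacker sees the history, the list $\mathbf a_t$ and the clicks $\mathbf r_t^0$. It then chooses the feasible feedback $\mathbf r_t$ that the learner receives. It may know the instance and the learner's algorithm. Its cost is
$$C(T)=\sum_{t\le T}\|\mathbf r_t-\mathbf r_t^0\|_1 .$$
Changing a $1$ to a $0$ *erases* a click. Changing a $0$ to a $1$ *fakes* a click on the item in that position.

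Erasures are unrestricted. For a parameter $B\ge0$, we require only that

$$\text{at most }K-1\text{ items receive more than }B\text{ fake clicks each.}\tag{1}$$

The attacker may choose these items adaptively. The learner knows $B$, which may be $0$, but it knows neither the items nor $C(T)$.

### 3.2 Defense Algorithm

Let $N_i$ count the rounds with item $i$ in the first position, and let $x_i$ be its observed click rate in those rounds. Let $N_{ij}$ count the rounds whose list begins with $(i,j)$, and let $y_{ij}$ be the observed click rate of $j$ in those rounds. Without an attack, $x_i$ estimates $\theta_i$ and $y_{ij}$ estimates $(1-\theta_i)\theta_j$.

With $\beta=\log(2L^2T^2)$, define
$$\underline y_{ij}=\Big[\sqrt{[y_{ij}-B/N_{ij}]_+}-\sqrt{\beta/N_{ij}}\Big]_+^2,\qquad U_{ij}=1-\frac{\underline y_{ij}}{x_j}.$$
We set $x_i=0$ if $N_i=0$, $\underline y_{ij}=0$ if $N_{ij}=0$, and $U_{ij}=1$ if $x_j=0$. We call $U_{ij}$ the *shadow index* of $i$ with *witness* $j$.

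> **Algorithm 1: ShadowUCB**
>
> Repeat the following block until round $T$, using the statistics from the start of the block.
>
> 1. Let $S$ consist of $K$ items with the largest $x_l$.
> 2. Let $(i,j)$ maximize $U_{ij}$ over $i\notin S$ and $j\in S$.
> 3. Display the $K$ cyclic rotations of $S$.
> 4. If $U_{ij}>\min_{l\in S}x_l$, *audit* the pair: display $K$ times a list that begins with $(i,j)$ and is completed from $S$.

**Remark 1.** The two parts of the shadow index are protected in different ways. The numerator has few samples, so it is cheap to corrupt. But $S$ has $K$ items, so by (1) some witness has at most $B$ fake clicks, and erasures in the numerator only raise the index. The denominator can be moved in the harmful direction. But it is sampled in every block, so keeping it biased costs the attacker a constant amount per block.

### 3.3 Analysis

Put $\varepsilon=\Delta/8$. Call $x_i$ *accurate* if $|x_i-\theta_i|\le\varepsilon\theta_i$. Call $\underline y_{ij}$ *accurate* if $|\underline y_{ij}-(1-\theta_i)\theta_j|\le\varepsilon\theta_j$. The first lemma shows that a block can go wrong only if it samples an inaccurate statistic.

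**Lemma 1.** *Suppose that at the start of a block:*

1. *some $w\in S$ satisfies $\underline y_{lw}\le(1-\theta_l)\theta_w$ for all $l\notin S$;*
2. *$x_l$ is accurate for every $l\in S$, and if the block audits $(i,j)$, then $x_i$ and $\underline y_{ij}$ are accurate.*

*Then $S=\{1,\dots,K\}$ and the block has no audit.*

Let $M(T)$ be the number of *mistakes*, meaning rounds whose list contains an item outside $\{1,\dots,K\}$. The regret is at most $\mathbb E M(T)$.

**Theorem 1.** *Let $T\ge L$. Under any attack satisfying (1), with probability at least $1-1/T$, Algorithm 1 has*
$$M(T)=O\!\left(\frac{L^2\log T}{\theta_L\Delta^2}+\frac{K\,C(T)+L^2B}{\theta_L\Delta}+KL^2\right),$$
*where the implied constant is absolute.*

The general attack of [1, Algorithm 5] only erases clicks, so it satisfies (1) with $B=0$. Algorithm 1 makes $O(\log T)$ mistakes without an attack, yet no erasing attack of cost $o(T)$ makes it display a suboptimal target a linear number of times. This contradicts [1, Theorem 4] in the cascade model. The proof given there treats the erased feedback as another instance of the same click model, which it need not be. The attack of [1] on CascadeUCB is not affected, and that attack may fake clicks on $K$ items.

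The coefficient of $C(T)$ in Theorem 1 is optimal up to a factor $O(K)$.

**Proposition 1.** *Let $0<\mu\le1/(8K)$ and $0<\Delta<1/8$. Let $\theta_i=\mu+\Delta$ for $i\le K$ and $\theta_i=\mu$ otherwise. Consider any algorithm with regret $o(T)$ on every unattacked instance allowed in this section. Some attack satisfying (1) with $B=0$ achieves*
$$\mathbb EM(T)=T-o(T),\qquad \mathbb EC(T)\le8\theta_L\Delta\,T+o(T).$$

## 4 Attacks and Defenses under General Click Models

We now consider every model satisfying (A1)–(A3), and every restriction on which edits the attacker can make.

### 4.1 General Defense against Arbitrary Sets of Edits

**Threat Model.** The protocol and the cost are as in Section 3.1. A *permission* $E$ assigns to each list $\mathbf a$ a set $E^{\mathbf a}\subseteq\mathcal R\times\mathcal R$ of allowed edits, containing all pairs $(\mathbf r,\mathbf r)$. Fix a nonempty family $\mathcal E$ of permissions. An *$\mathcal E$-attack* is one for which, on every run, some $E\in\mathcal E$ allows all the edits made. The learner knows $\mathcal E$ but not $E$.

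An algorithm is **immune** to $\mathcal E$ if, for every compact $\mathcal K\subset\Theta$, there is a constant $\Gamma$ such that
$$R_\theta(T)\le\Gamma\big(\log T+\mathbb EC(T)\big)$$
for all $\theta\in\mathcal K$, all $T\ge2$ and all $\mathcal E$-attacks.

Let $\mathcal W_E^{\mathbf a}$ be the set of Markov kernels on $\mathcal R$ supported on $E^{\mathbf a}$. For $\theta,\lambda$ in the closed cube, write $\theta\rightsquigarrow\lambda$ if there are $E\in\mathcal E$ and kernels $W_{\mathbf a}\in\mathcal W_E^{\mathbf a}$ with $P_\theta^{\mathbf a}W_{\mathbf a}=P_\lambda^{\mathbf a}$ for all $\mathbf a$. This says that the attacker can disguise $\theta$ as $\lambda$.

We write $\|\cdot\|$ for total variation distance. For families $Q=(Q^{\mathbf a})_{\mathbf a\in\mathcal A}$ of laws, it denotes the maximum over lists. Put
$$D_E^{\mathbf a}(Q,\theta)=\min_{W\in\mathcal W_E^{\mathbf a}}\mathrm{KL}\big(Q^{\mathbf a}\,\big\|\,P_\theta^{\mathbf a}W\big).$$

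Two quantities decide whether immunity is possible. For $\lambda\in\Theta$, the instances that agree with $\lambda$ on its best list but have a better list are
$$\mathrm{Conf}(\lambda)=\{\theta\in\Theta:\ \theta_{\mathbf a^*(\lambda)}=\lambda_{\mathbf a^*(\lambda)},\ \mathbf a^*(\theta)\ne\mathbf a^*(\lambda)\}.$$
The *audit price* is the cost of ruling out all of them, however they are disguised:
$$c(\lambda)=\inf\Big\{\sum_{\mathbf b}\eta_{\mathbf b}\Delta_\lambda(\mathbf b):\ \eta\in[0,\infty)^{\mathcal A},\ \sum_{\mathbf b}\eta_{\mathbf b}D_E^{\mathbf b}(P_\lambda,\theta)\ge1\ \ \forall\theta\in\mathrm{Conf}(\lambda),\ E\in\mathcal E\Big\}.\tag{2}$$
The *hijack price* measures how much the attacker must keep editing to sustain a disguise:
$$h(\theta)=\inf\Big\{\big\|P_\theta^{\mathbf a^*(\lambda)}-P_\lambda^{\mathbf a^*(\lambda)}\big\|:\ \lambda\in\Theta,\ \theta\rightsquigarrow\lambda,\ \mathbf a^*(\lambda)\ne\mathbf a^*(\theta)\Big\}.$$
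In both definitions $\inf\emptyset=\infty$.

**General Defense.** Algorithm 2 commits to a list only when the feedback on all lists fits a single instance. It then keeps checking the committed list. It uses reference instances $\lambda^1,\lambda^2,\ldots\in\Theta$ and tolerances $\tau_1,\tau_2,\ldots>0$, which depend only on the model and $\mathcal E$. They are constructed in Appendix A.4.

> **Algorithm 2: Defense under a general click model**
>
> For stages $s=1,2,\dots$, let a *batch* consist of $n_s=2^s\lceil|\mathcal R|+\log T\rceil$ displays of one list.
>
> 1. Play one batch of every list, and let $Q$ be the family of observed empirical laws.
> 2. Find the least $j\le s$ with $2^{-s/2}\le\tau_j/4$ and $\|Q-P_{\lambda^j}\|\le\tau_j$. If there is none, end the stage.
> 3. Play batches of $\mathbf a=\mathbf a^*(\lambda^j)$. End the stage when the observed law of a batch is more than $2\tau_j$ from $P_{\lambda^j}^{\mathbf a}$.

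**Analysis.** The following theorem settles when immunity is possible and what it costs.

**Theorem 2.** *An algorithm immune to $\mathcal E$ exists if and only if*

- *(a) $c(\lambda)<\infty$ for every $\lambda\in\Theta$, and*
- *(b) $h$ is bounded away from zero on every compact subset of $\Theta$.*

*Without an attack, every immune algorithm satisfies $\liminf_T R_\lambda(T)/\log T\ge c(\lambda)$ for all $\lambda\in\Theta$. Under (a) and (b), there are immune algorithms $\pi_1,\pi_2,\dots$ whose regrets without an attack satisfy*
$$\lim_{m\to\infty}\limsup_{T\to\infty}\frac{R^{\pi_m}_\lambda(T)}{\log T}=c(\lambda)\qquad\text{for every }\lambda\in\Theta.$$

*Proof sketch.* Necessity follows from attacks that apply fixed kernels. For sufficiency, note that even an adaptive attacker transforms the empirical law of a batch by an allowed kernel. Conditions (a) and (b) then ensure that a wrongly accepted reference instance differs from the truth on the committed list. The attacker must therefore pay in every batch of that list. Ending a late stage also costs a constant fraction of a batch, because the tolerances do not shrink as the batches grow.

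### 4.2 The Threshold at $K$ Items

**Theorem 3.**

1. *In every competitive model, a single algorithm is immune to all attacks that obey at least one of the following restrictions:*
   - *(i) clicks are faked on at most $K-1$ items;*
   - *(ii) no click in the first position is erased;*
   - *(iii) there is an item whose clicks are neither erased nor faked.*
2. *In every model, let $\theta\in\Theta$ and let $S$ be any set of $K$ items. There are an instance $\lambda\in\Theta$ and an attack on $\theta$ that fakes clicks only on $S$, with the following property. For every algorithm, both $\mathbb EC(T)$ and the expected number of rounds not displaying $S$ are $O(R_\lambda(T))$, where $R_\lambda(T)$ is its regret on $\lambda$ without an attack.*
3. *In the position-based model, the attack in part 2 needs no fake clicks.*

Thus, in a competitive model, allowing fake clicks on one more item lowers the cost of hijacking the best-protected logarithmic-regret ranker from $\Omega(T)$ to $O(\log T)$. Restriction (ii) includes pure click fraud, in the spirit of [18]. Restriction (iii) shows that one untouched item protects the whole catalogue, even if the learner does not know which item it is.

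**Remark 2.** The position-based model is exceptional among examination models. Suppose $v_k(u)=\chi_k(u_1,\dots,u_{k-1})\,u_k$, with $\chi_k$ affine and nonincreasing in each argument. Each partial derivative of $\chi_k$ is multi-affine and nonpositive, so it is either identically zero or negative throughout the open cube. Hence the model is competitive unless every $\chi_k$ is constant, that is, unless its click rates are position-based.

### 4.3 The Price of Immunity in the Cascade Model

For erasing attacks on the cascade model, program (2) can be solved explicitly.

**Theorem 4.** *In the cascade model, let $\mathcal E$ allow all erasures and no fake clicks. Let $\lambda\in\Theta$ with $\lambda_1>\dots>\lambda_L$, and put $q=1-\prod_{k<K}(1-\lambda_k)$. Then*
$$c(\lambda)=(1-q)\sum_{i>K}\frac{\lambda_K-\lambda_i}{\mathrm{kl}\big(q(1-\lambda_i),\,q(1-\lambda_K)\big)}.$$

The optimal coefficient with no robustness requirement is the same expression with $\mathrm{kl}(\lambda_i,\lambda_K)$ in the denominator [3]. For fixed $\lambda_K$ and $\lambda_i$, the two denominators agree as $q\to1$. Immunity is therefore nearly free when users almost always click something. For example, if $K=10$, the top attractions are close to $0.3$ and the rest are close to $0.2$, it raises the optimal coefficient by about $16\%$.

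## 5 Concluding Remarks

Competition between items lets a ranker check its own feedback. We have determined when this gives regret $O(\log T+C)$ against an attacker who sees the list, and what that guarantee costs.

The results have limits. The defenses assume that the form of the click model is known, and the attacks used for the impossibility results may know the instance. Algorithm 2 establishes existence and is not efficient. The coefficient $c(\lambda)$ is the infimum over immune algorithms, and we do not claim that a single one attains it. Natural next questions are the optimal dependence on $L$ in Theorem 1, efficient defenses for other competitive models, and tolerance to a misspecified model.

## Appendix

## A Proofs

### A.1 Proof of Lemma 1

If the block audits $(i,j)$, then accuracy and $\varepsilon\le1/8$ give
$$|U_{ij}-\theta_i|=\frac{|(1-\theta_i)x_j-\underline y_{ij}|}{x_j}\le\frac{2\varepsilon}{1-\varepsilon}\le3\varepsilon.\tag{3}$$

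Suppose $S\ne\{1,\dots,K\}$. Then $\min_Sx\le\theta_{K+1}+\varepsilon$, and some $l\le K$ lies outside $S$. By hypothesis 1 and the accuracy of $x_w$,
$$U_{lw}\ge1-\frac{1-\theta_l}{1-\varepsilon}\ge\theta_K-2\varepsilon>\min_Sx .$$
So the block audits a pair $(i,j)$ with $U_{ij}\ge\theta_K-2\varepsilon$. By (3) and the accuracy of $x_i$,
$$x_i\ge\theta_K-6\varepsilon>\theta_{K+1}+\varepsilon\ge\min_Sx,$$
which contradicts $i\notin S$.

Hence $S=\{1,\dots,K\}$. An audited pair would now satisfy $U_{ij}\le\theta_{K+1}+3\varepsilon<\theta_K-\varepsilon\le\min_Sx$, contradicting the audit rule. ∎

### A.2 Proof of Theorem 1

**Concentration.** Let $x_i^0$ and $y_{ij}^0$ be the click rates computed from the pre-attack feedback. The successive samples of these $L^2$ statistics are i.i.d. Bernoulli, with means $\theta_i$ and $(1-\theta_i)\theta_j$ respectively. Apply Chernoff's bound, the inequality $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$, and a union bound. With probability at least $1-2L^2Te^{-\beta}=1-1/T$, every such rate $\hat p$, with mean $p$ and $n\le T$ samples, satisfies
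$$|\sqrt{\hat p}-\sqrt p|\le\sqrt{\beta/n}.\tag{4}$$
We work on this event.

**A valid witness.** By (1), every set of $K$ items contains an item $w$ with at most $B$ fake clicks in the whole run. For this item, $y_{lw}-B/N_{lw}\le y^0_{lw}$ whenever $N_{lw}\ge1$. Then (4) gives $\underline y_{lw}\le(1-\theta_l)\theta_w$. Thus hypothesis 1 of Lemma 1 holds in every block.

**Accuracy.** Let $C_i$ and $C_{ij}$ count the altered samples of $x_i$ and $y_{ij}$ over the whole run. Their total is at most $C(T)$. Put
$$n_i=\frac{100\beta}{\varepsilon^2\theta_L}+\frac{2C_i}{\varepsilon\theta_L},\qquad n_{ij}=\frac{100\beta}{\varepsilon^2\theta_L}+\frac{2(B+C_{ij})}{\varepsilon\theta_L}.$$
Suppose $N_{ij}\ge n_{ij}$. Write $\delta=\sqrt{\beta/N_{ij}}\le\varepsilon\sqrt{\theta_j}/10$ and $z=[y_{ij}-B/N_{ij}]_+$. Then
$$|y_{ij}^0-(1-\theta_i)\theta_j|\le\delta(2\sqrt{\theta_j}+\delta)\le0.21\,\varepsilon\theta_j,\qquad |z-y_{ij}^0|\le\frac{B+C_{ij}}{N_{ij}}\le0.5\,\varepsilon\theta_j .$$
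In particular $z\le1.21\,\theta_j$, so $0\le z-\underline y_{ij}\le2\delta\sqrt z\le0.22\,\varepsilon\theta_j$. Adding the three errors shows that $\underline y_{ij}$ is accurate. The first two estimates likewise show that $x_i$ is accurate once $N_i\ge n_i$.

**Counting.** By Lemma 1, every block containing a mistake has an inaccurate statistic among those named in hypothesis 2. Charge the block to that statistic. A completed block charged to $x_i$ increases $N_i$ by at least one, and a completed block charged to $\underline y_{ij}$ increases $N_{ij}$ by $K$. So $x_i$ is charged at most $n_i+1$ times, and $\underline y_{ij}$ at most $n_{ij}/K+1$ times. A block has at most $2K$ rounds, whence
$$M(T)\le2K\sum_i(n_i+1)+2\sum_{i\ne j}(n_{ij}+K).$$
Since $\varepsilon=\Delta/8$ and $\beta=O(\log T)$, this is the stated bound. ∎

### A.3 Proof of Proposition 1

Define $\lambda_i=\theta_i$ for $i<K$, $\lambda_i=\mu(1-8\Delta)$ for $K\le i<L$, and $\lambda_L=\mu(1-4\Delta)$. The best set under $\lambda$ is $S=\{1,\dots,K-1,L\}$. We describe an attack under which the learner sees exactly the instance $\lambda$.

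Fix a list and an item $j\ge K$ in it. Since $1-\theta_i\ge1/2$ for all $i$, the ratio of the click probabilities of $j$ under $\lambda$ and $\theta$ is
$$\frac{\lambda_j}{\theta_j}\prod_{i\text{ above }j}\frac{1-\lambda_i}{1-\theta_i}\le(1-4\Delta)\,e^{2(\Delta+8K\mu\Delta)}\le(1-4\Delta)e^{4\Delta}\le1 .$$
On a list that is not an ordering of $S$, the attacker keeps a click on $j\ge K$ with probability equal to this ratio. In all other cases it draws the feedback from $\lambda$, conditioned on no item $j\ge K$ being clicked.

On an ordering of $S$, it erases a click on $L$ with probability $4\Delta$, and in that case simulates the rest of the user's scan. This costs at most $8\mu\Delta$ per round in expectation.

Both rules produce the law of $\lambda$ and fake clicks only on items $1,\dots,K-1$. The learner therefore displays $S$ in all but $o(T)$ rounds in expectation. Each display of $S$ is a mistake under $\theta$, and each other round costs at most $2$. ∎

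### A.4 Proof of Theorem 2

For $\theta$ in the closed cube and a family $Q$ of laws, define
$$g(\theta,Q)=\min_{E\in\mathcal E}\ \max_{\mathbf b}\ \min_{W\in\mathcal W_E^{\mathbf b}}\|Q^{\mathbf b}-P_\theta^{\mathbf b}W\|.$$
The family $\mathcal E$ is finite and each $\mathcal W_E^{\mathbf b}$ is compact. We use four elementary facts.

- **(F1)** The function $g$ is continuous and is $1$-Lipschitz in $Q$. Moreover, $g(\theta,P_\lambda)=0$ exactly when $\theta\rightsquigarrow\lambda$. In particular, the relation $\rightsquigarrow$ is closed.
- **(F2)** Where $Q^{\mathbf b}$ has full support, $\mathrm{KL}(Q^{\mathbf b}\|P_\theta^{\mathbf b}W)$ is jointly continuous in $(Q,\theta,W)$ as a map into $[0,\infty]$. Its minimum over $W$, which is $D_E^{\mathbf b}(Q,\theta)$, is therefore continuous there too.
- **(F3)** Let $Q_0^{\mathbf b}$ and $Q^{\mathbf b}$ be the pre-attack and observed empirical laws of a batch of $\mathbf b$. If $E$ allows all its edits, then $Q^{\mathbf b}=Q_0^{\mathbf b}W$ for some $W\in\mathcal W_E^{\mathbf b}$. Indeed, take the empirical edit frequencies, with identity rows for unseen outcomes. Also, $\|Q^{\mathbf b}-Q_0^{\mathbf b}\|$ is at most the fraction of altered rounds.
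- **(F4)** The set $\Theta$ is open, and $\mathbf a^*$ is locally constant on it.

**Lemma 2.** *Let $\lambda\in\Theta$ and $\mathbf a=\mathbf a^*(\lambda)$. Suppose $\theta^n\in\Theta$, $\mathbf a^*(\theta^n)\ne\mathbf a$, $\theta^n\to\theta$ and $P_{\theta^n}^{\mathbf a}\to P_\lambda^{\mathbf a}$. Then $\theta$ lies in the closure of $\mathrm{Conf}(\lambda)$.*

*Proof.* By (A1), $\theta_{\mathbf a}=\lambda_{\mathbf a}$. So for large $n$, the attractions under $\theta^n$ decrease along $\mathbf a$. Since $\mathbf a^*(\theta^n)\neq\mathbf a$, some item outside $\mathbf a$ is more attractive than $a_K$ under $\theta^n$. In the limit, some item outside $\mathbf a$ has attraction at least $\lambda_{a_K}$. As $\lambda_{a_K}<1$, an arbitrarily small change of the attractions outside $\mathbf a$ moves $\theta$ into $\mathrm{Conf}(\lambda)$. ∎

#### Step 1: The lower bound and the necessity of (a)

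Fix an immune algorithm and $\lambda\in\Theta$. Let $\mathcal A_\lambda$ be the set of reorderings of $\mathbf a^*(\lambda)$. Let $N_{\mathbf b}$ count the displays of $\mathbf b$, and put $N=\sum_{\mathbf b\notin\mathcal A_\lambda}N_{\mathbf b}$. Without an attack, (A3) gives $\mathbb E_\lambda N=O(\log T)$. Hence the event $G=\{N<\log^2T\}$ has $\mathbb P_\lambda(G)\to1$.

Fix $\theta\in\mathrm{Conf}(\lambda)$ and $E\in\mathcal E$. Choose kernels $W_{\mathbf b}$ attaining $D_E^{\mathbf b}(P_\lambda,\theta)$. On $\mathcal A_\lambda$ the two instances agree, and there we take the identity. Let $\mathbb P'$ be the law of the interaction when list $\mathbf b$ returns feedback from $P_\theta^{\mathbf b}W_{\mathbf b}$.

Consider the attack on $\theta$ that applies these kernels only in the first $\lceil\log^2T\rceil$ rounds outside $\mathcal A_\lambda$. It costs at most $K\lceil\log^2T\rceil$, and under it $G$ has probability $\mathbb P'(G)$. Every list in $\mathcal A_\lambda$ is suboptimal under $\theta$, so the regret on $G$ is $\Omega(T)$. Immunity therefore gives $\mathbb P'(G)=O(T^{-1}\log^2T)$.

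The chain rule and data processing for relative entropy [26] now give
$$\sum_{\mathbf b\notin\mathcal A_\lambda}\mathbb E_\lambda[N_{\mathbf b}]\,D_E^{\mathbf b}(P_\lambda,\theta)\ge\mathrm{kl}\big(\mathbb P_\lambda(G),\mathbb P'(G)\big)\ge(1-o(1))\log T.\tag{5}$$
Choose horizons along which $R_\lambda(T)/\log T$ tends to its lower limit and $\mathbb E_\lambda N_{\mathbf b}/\log T\to\eta_{\mathbf b}$ for each $\mathbf b\notin\mathcal A_\lambda$. Set $\eta=0$ on $\mathcal A_\lambda$. The divergences in (5) are finite by full support, and (5) holds for every $\theta$ and $E$. So $\eta$ is feasible in (2), and
$$c(\lambda)\le\liminf_TR_\lambda(T)/\log T<\infty .$$

#### Step 2: The necessity of (b)

Suppose (b) fails on a compact set $\mathcal K$. Passing to subsequences, we obtain $\theta^n\to\theta$ in $\mathcal K$, instances $\lambda^n\in\Theta$ converging to some $\lambda$ in the closed cube, and a list $\mathbf a$, such that
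$$\theta^n\rightsquigarrow\lambda^n,\qquad\mathbf a^*(\lambda^n)=\mathbf a\ne\mathbf a^*(\theta),\qquad\lambda_{\mathbf a}=\theta_{\mathbf a}.\tag{6}$$
Here we used (F4) and (A1). The attractions under $\theta$ decrease along $\mathbf a$, so $\mathbf a$ is not a reordering of $\mathbf a^*(\theta)$. Hence there is $\Delta'>0$ such that, for large $n$, every reordering $\mathbf b$ of $\mathbf a$ has $\Delta_{\theta^n}(\mathbf b)\ge\Delta'$. These lists also satisfy $\|P^{\mathbf b}_{\theta^n}-P^{\mathbf b}_{\lambda^n}\|\le\varepsilon_n$ for some $\varepsilon_n\to0$.

We claim that if an allowed kernel $W$ maps a law $p$ to $p'$, then some allowed kernel does so while altering the outcome with probability at most $|\mathcal R|\,\|p-p'\|$. View the off-diagonal masses $p(\mathbf r)W(\mathbf r,\mathbf r')$ as a flow. Cancel its directed cycles and return their mass to the diagonal, which preserves both marginals. The remaining flow splits into paths of total weight $\|p-p'\|$, each with fewer than $|\mathcal R|$ edges. This proves the claim.

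Use such kernels to disguise $\theta^n$ as $\lambda^n$. An immune algorithm then displays reorderings of $\mathbf a$ in all but $O_n(\log T)$ rounds in expectation. Its regret is at least $\Delta'T-O_n(\log T)$, while $\mathbb EC(T)\le K|\mathcal R|\varepsilon_nT+O_n(\log T)$. Letting $T\to\infty$ gives $\Delta'\le\Gamma K|\mathcal R|\varepsilon_n$, which is false for large $n$.

#### Step 3: The reference instances

From now on, assume (a) and (b).

**Lemma 3.** *There are functions $\sigma,\tau:\Theta\to(0,1]$, with $\sigma$ bounded away from zero on compact sets, such that for all $\theta,\lambda\in\Theta$ with $\mathbf a=\mathbf a^*(\lambda)\ne\mathbf a^*(\theta)$,*
$$g(\theta,P_\lambda)\le2\tau(\lambda)\quad\Longrightarrow\quad\|P_\theta^{\mathbf a}-P_\lambda^{\mathbf a}\|\ge\max\{4\tau(\lambda),\sigma(\theta)\}.$$

*Proof.* Let $\Theta_n$ be the compact set of points at distance at least $1/n$ from the complement of $\Theta$. Put $\sigma_n=\min\{1/n,\frac12\inf_{\Theta_n}h\}$. This sequence is nonincreasing, and it is positive by (b). Let $\sigma(\theta)=\sigma_n$ for the least $n$ with $\theta\in\Theta_n$. Every compact subset of $\Theta$ lies in some $\Theta_n$, so $\sigma$ is bounded away from zero on it.

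Fix $\lambda$. We first show that for some $\rho\in(0,1]$, no $\theta\in\Theta$ with $\mathbf a^*(\theta)\ne\mathbf a$ has both $g(\theta,P_\lambda)\le\rho$ and $\|P_\theta^{\mathbf a}-P_\lambda^{\mathbf a}\|\le\rho$. Otherwise, Lemma 2 and (F1) give a point $\theta$ in the closure of $\mathrm{Conf}(\lambda)$ with $\theta\rightsquigarrow\lambda$. For some $E$, all $D_E^{\mathbf b}(P_\lambda,\theta)$ then vanish. By (F2), they are simultaneously arbitrarily small at points of $\mathrm{Conf}(\lambda)$. This makes (2) infeasible, contradicting (a).

Only finitely many $n$ have $\sigma_n>\rho$. For each of them, the set
$$Z_n=\{\theta\in\Theta_n:\ \mathbf a^*(\theta)\ne\mathbf a,\ \|P_\theta^{\mathbf a}-P_\lambda^{\mathbf a}\|\le\sigma_n\}$$
is compact by (F4). Since $\sigma_n<h$ on $\Theta_n$, the function $g(\cdot,P_\lambda)$ is positive on $Z_n$. Choose $0<\tau(\lambda)\le\rho/4$ such that $g(\cdot,P_\lambda)>2\tau(\lambda)$ on all these sets.

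Now let $\mathbf a^*(\theta)\neq\mathbf a$ and $g(\theta,P_\lambda)\le2\tau(\lambda)$. Then $\|P_\theta^{\mathbf a}-P_\lambda^{\mathbf a}\|>\rho\ge4\tau(\lambda)$, which finishes the proof if $\sigma(\theta)\le\rho$. If $\sigma(\theta)=\sigma_n>\rho$, then $\theta\in\Theta_n\setminus Z_n$, so the distance also exceeds $\sigma_n$. ∎

The open sets $\{\theta\in\Theta:\|P_\theta-P_\lambda\|<\tau(\lambda)/2\}$, for $\lambda\in\Theta$, cover $\Theta$. Let $\lambda^1,\lambda^2,\dots$ be the centers of a countable subcover, and put $\tau_j=\tau(\lambda^j)$. These are the inputs of Algorithm 2.

#### Step 4: Algorithm 2 is immune

By Hoeffding's inequality and a union bound over subsets of $\mathcal R$, the empirical law $\hat p$ of $n$ independent samples from $p$ satisfies
$$\mathbb P(\|\hat p-p\|>\delta)\le2^{|\mathcal R|}e^{-2n\delta^2}.\tag{7}$$
At most $T$ batches are started. So with probability at least $1-1/T$, the pre-attack law of every completed batch in every stage $s$ is within $2^{-s/2}$ of the truth. We work on this event.

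Let $\theta$ lie in a compact set $\mathcal K\subset\Theta$. The first $J$ sets of the subcover cover $\mathcal K$, for some $J$. Put $\tau_*=\min_{j\le J}\tau_j$ and $\sigma_*=\inf_{\mathcal K}\sigma$. Choose $s_0\ge J$ with $2^{-s_0/2}\le\tau_*/4$.

**Ending a stage is costly.** Suppose a stage $s\ge s_0$ has fewer than $\tau_*n_s/4$ altered rounds. Then the observed law of each of its batches is within $\tau_*/2$ of the truth. Some $j'\le J$ has $\|P_\theta-P_{\lambda^{j'}}\|<\tau_{j'}/2$, and this index passes the test in line 2. So the algorithm selects some $j\le J$, and $\|P_\theta-P_{\lambda^j}\|\le\tau_j+\tau_*/2$. Every batch in line 3 is then within $\tau_j+\tau_*\le2\tau_j$ of its reference law, and the stage does not end.

Thus every stage $s\ge s_0$ that ends has $n_s\le4C(T)/\tau_*$. Since $n_s$ doubles, its sum over all stages begun is at most $2n_{s_0}+16C(T)/\tau_*$. The rounds in line 1, together with the last batch of line 3 in each stage, number at most $|\mathcal A|+1$ times this sum.

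**Sustaining a wrong list is costly.** Suppose a stage commits to $\mathbf a=\mathbf a^*(\lambda^j)\ne\mathbf a^*(\theta)$. Kernels contract total variation, so (F3) gives $g(\theta,Q)\le2^{-s/2}$. By (F1), $g(\theta,P_{\lambda^j})\le2\tau_j$. Lemma 3 then gives
$$\gamma:=\|P_\theta^{\mathbf a}-P_{\lambda^j}^{\mathbf a}\|\ge\max\{4\tau_j,\sigma_*\}.$$
In a batch that passes the check in line 3, the fraction of altered rounds is at least $\gamma-2\tau_j-\tau_j/4\ge\sigma_*/3$. Such batches therefore contain at most $3C(T)/\sigma_*$ rounds in total.

Altogether, with probability at least $1-1/T$,
$$\#\{t:\mathbf a_t\ne\mathbf a^*(\theta)\}=O_{\mathcal K}\big(\log T+C(T)\big).\tag{8}$$
The gaps are bounded, so taking expectations proves immunity.

#### Step 5: Approaching the optimal coefficient

For an integer $m\geq1$, an *$m$-plan* is a pair $(\lambda,\eta)\in\Theta\times[1/m,m]^{\mathcal A}$ with the following property. Writing $\mathbf a=\mathbf a^*(\lambda)$, we require $\sum_{\mathbf b}\eta_{\mathbf b}D_E^{\mathbf b}(Q,\theta)\ge1$ whenever
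$$E\in\mathcal E,\quad\|Q-P_\lambda\|\le\tfrac1m,\quad\theta\in\Theta,\quad\mathbf a^*(\theta)\ne\mathbf a,\quad\|P_\theta^{\mathbf a}-P_\lambda^{\mathbf a}\|\le\tfrac3m .$$
The *price* of the plan is $\sum_{\mathbf b}\eta_{\mathbf b}\Delta_\lambda(\mathbf b)$.

**Lemma 4.** *For every $\lambda\in\Theta$ and $\delta>0$, there is an $\eta$ such that $(\lambda,\eta)$ is an $m$-plan of price at most $c(\lambda)+\delta$ for all large $m$.*

*Proof.* Take $\eta^0$ feasible in (2) with price at most $c(\lambda)+\delta/2$. Let $\eta_{\mathbf b}=(1+\xi)\eta^0_{\mathbf b}+\xi$, with $\xi>0$ small enough that the price is at most $c(\lambda)+\delta$. By (F2), $\sum_{\mathbf b}\eta_{\mathbf b}D_E^{\mathbf b}(P_\lambda,\theta)\ge1+\xi$ on the closure of $\mathrm{Conf}(\lambda)$.

Suppose the plan inequality fails for infinitely many $m$. Along a subsequence of violations, $E$ is fixed, $Q\to P_\lambda$, and $\theta$ converges. By Lemma 2, the limit lies in the closure of $\mathrm{Conf}(\lambda)$. By (F2), the sum at the limit is at most $1$, a contradiction. ∎

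Put $\ell=\log T+\sqrt{\log T}$. The algorithm $\pi_m$ has three phases. If any phase fails, it runs Algorithm 2 afresh for the remaining rounds.

1. **Pilot.** Display each list $\lceil\sqrt{\log T}\rceil$ times, obtaining empirical laws $\tilde Q$. Among the $m$-plans with $\|\tilde Q-P_\lambda\|\le(\log T)^{-1/8}$, choose one whose price is within $1/m$ of the infimum. Fail if there is none.
2. **Audit.** Display each list $\mathbf b$ exactly $n_{\mathbf b}=\lceil\eta_{\mathbf b}\ell\rceil$ times, obtaining empirical laws $Q$. Fail if $\|Q-P_\lambda\|>1/m$.
3. **Commit.** Display $\mathbf a=\mathbf a^*(\lambda)$ in batches of $4m^2\lceil|\mathcal R|+\log T\rceil$ rounds. Fail when the observed law of a batch is more than $1/m$ from $P_\lambda^{\mathbf a}$.

**Immunity of $\pi_m$.** Let $\theta$ be the true instance. The first two phases and the last commit batch take $O_m(\log T)$ rounds. By (7), with probability at least $1-1/T$, every completed commit batch has pre-attack law within $1/(2m)$ of $P_\theta^{\mathbf a}$. Suppose $\mathbf a\ne\mathbf a^*(\theta)$. There are two cases.

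If $\|P_\theta^{\mathbf a}-P_\lambda^{\mathbf a}\|>3/m$, then every passed batch has at least a $1/m$ fraction of altered rounds. These batches total at most $mC(T)$ rounds.

If $\|P_\theta^{\mathbf a}-P_\lambda^{\mathbf a}\|\le3/m$, let $Q_0$ be the pre-attack empirical laws of the audit. By (F3), data processing and the plan inequality, passing the audit requires
$$\sum_{\mathbf b}n_{\mathbf b}\,\mathrm{KL}(Q_0^{\mathbf b}\|P_\theta^{\mathbf b})\ge\ell\sum_{\mathbf b}\eta_{\mathbf b}D_E^{\mathbf b}(Q,\theta)\ge\ell .$$
By the method of types [27], $n$ samples from $p$ have at most $(n+1)^{|\mathcal R|}$ possible empirical laws, and each law $\hat p$ has probability at most $e^{-n\mathrm{KL}(\hat p\|p)}$. So, given the pilot, the audit is passed with probability at most
$$(m\ell+2)^{|\mathcal A||\mathcal R|}e^{-\ell}=O_m(1/T).$$

Step 4 applies to the fallback conditionally on the past. Hence $\pi_m$ satisfies (8), with constants depending also on $m$, outside an event of probability $O_m(1/T)$. It is therefore immune.

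**Regret without an attack.** Fix the true instance $\theta\in\Theta$ and $\delta>0$. Take $m$ large enough for Lemma 4 to apply to $\theta$. By (7), $\|\tilde Q-P_\theta\|\le(\log T)^{-1/8}$ with probability $1-o(1)$. On this event the plan from Lemma 4 is a candidate. The chosen plan $(\lambda,\eta)$ thus has price at most $c(\theta)+\delta+1/m$, and
$$\|P_\lambda-P_\theta\|\le2(\log T)^{-1/8}.$$

By (A1) and compactness of the cube, $\lambda\to\theta$ uniformly on this event. Hence $\mathbf a^*(\lambda)=\mathbf a^*(\theta)$ for large $T$. Since $\eta\le m$ and the gaps are continuous, the audit incurs regret at most $(c(\theta)+\delta+1/m+o(1))\log T$. Since $\eta\ge1/m$, inequality (7) shows that the audit and all commit batches pass with probability $1-o(1)$.

The pilot contributes $o(\log T)$ to the regret. By (8) with $C(T)=0$, so does the exceptional event of probability $o(1)$. Therefore
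$$\limsup_TR_\theta^{\pi_m}(T)/\log T\le c(\theta)+\delta+1/m$$
for all large $m$. Together with Step 1, this proves the theorem. ∎

### A.5 Proof of Theorem 3

**Part 1.** Let $\mathcal E$ contain one permission for each set of $K-1$ items in (i), one for (ii), and one for each item in (iii).

*Claim.* Suppose $\theta\rightsquigarrow\lambda$, at least one of the two instances lies in $\Theta$, and $\theta_{\mathbf a}=\lambda_{\mathbf a}$ for some list $\mathbf a$. Then $\lambda_z\ge\theta_z$ for every item $z\notin\mathbf a$.

Let $k,k'$ be the positions in the definition of competitiveness. We consider the three kinds of permission that may realize the disguise.

(i) Some item $w\in\mathbf a$ cannot receive fake clicks. Form a list $\mathbf b$ with $z$ in position $k'$, $w$ in position $k$, and items of $\mathbf a$ elsewhere. Then $v_k(\lambda_{\mathbf b})\le v_k(\theta_{\mathbf b})$. The two arguments differ only in coordinate $k'$, and their other coordinates lie in $(0,1)$. Competitiveness gives $\lambda_z\ge\theta_z$.

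(ii) Form $\mathbf b$ with $z$ first and items of $\mathbf a$ elsewhere. Then $v_1(\lambda_{\mathbf b})\ge v_1(\theta_{\mathbf b})$, and (A2) gives $\lambda_z\ge\theta_z$.

(iii) Let $w$ be the untouched item. If $w\notin\mathbf a$, display it with $K-1$ items of $\mathbf a$. Its click probability is unchanged by the disguise, so $\lambda_w=\theta_w$ by (A2). Thus $\lambda_w=\theta_w\in(0,1)$ whether or not $w\in\mathbf a$. The argument of (i), with this $w$, handles every $z\ne w$. This proves the claim.

We now verify condition (a) of Theorem 2. Let $\lambda\in\Theta$ and $\mathbf a=\mathbf a^*(\lambda)$. Every $\theta$ in the closure of $\mathrm{Conf}(\lambda)$ has $\theta_{\mathbf a}=\lambda_{\mathbf a}$, and has $\theta_z\ge\lambda_{a_K}>\lambda_z$ for some $z\notin\mathbf a$. By the claim, $\theta\rightsquigarrow\lambda$ fails. So for each $E$, the continuous function $\sum_{\mathbf b}D_E^{\mathbf b}(P_\lambda,\cdot)$ is positive on this compact set. A large constant vector $\eta$ is therefore feasible in (2).

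Suppose condition (b) fails, and take the limits in (6). Then $\theta\rightsquigarrow\lambda$ by (F1). For $z\notin\mathbf a$, the claim gives
$$\theta_z\le\lambda_z\le\lambda_{a_K}=\theta_{a_K}.$$
The attractions under $\theta$ also decrease along $\mathbf a$. Hence $\mathbf a^*(\theta)=\mathbf a$, contradicting (6). Theorem 2 now gives an immune algorithm.

**Part 2.** Obtain $\lambda\in\Theta$ from $\theta$ by giving the items outside $S$ small, distinct, positive attractions. For a list $\mathbf b$, let $Y$ be the click vector restricted to the items outside $S$. By (A1) and (A2), $P_\lambda^{\mathbf b}(Y\ne0)\to0$ as those attractions tend to zero. Since $P_\theta^{\mathbf b}$ has full support, we can take them so small that $S$ is the best set under $\lambda$ and
$$P_\lambda^{\mathbf b}(Y=y)\le P_\theta^{\mathbf b}(Y=y)\qquad\text{for all }\mathbf b\text{ and all }y\ne0 .$$

On an ordering of $S$, the attacker does nothing. On any other list $\mathbf b$, it keeps a pattern $Y=y\ne0$ with probability $P_\lambda^{\mathbf b}(Y=y)/P_\theta^{\mathbf b}(Y=y)$, and otherwise replaces it by $0$. It then draws the whole feedback from $P_\lambda^{\mathbf b}$, conditioned on the resulting pattern.

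This feedback is feasible, has no fake click outside $S$, and has law $P_\lambda^{\mathbf b}$. Let $N$ count the rounds not displaying $S$. The learner sees exactly the instance $\lambda$, so (A3) gives $\mathbb EN=O(R_\lambda(T))$. Finally, $C(T)\le KN$.

**Part 3.** Take the same $\lambda$, with $\lambda_i\le\theta_i$ for all $i$. In the position-based model, independently keeping each click on item $i$ with probability $\lambda_i/\theta_i$ produces the instance $\lambda$. It alters nothing on orderings of $S$, so the bounds of part 2 apply. ∎

### A.6 Proof of Theorem 4

For $i>K$, put $I_i=\mathrm{kl}\big(q(1-\lambda_i),q(1-\lambda_K)\big)$.

**Upper bound.** Give weight $1/I_i$ to the list $\mathbf b_i=(i,1,\dots,K-1)$, whose gap is $(1-q)(\lambda_K-\lambda_i)$. Every $\theta\in\mathrm{Conf}(\lambda)$ has $\theta_i>\lambda_K$ for some $i>K$. On $\mathbf b_i$, a click below the first position has probability $q(1-\lambda_i)$ under $\lambda$. Under $\theta$ followed by any erasing kernel, it has probability at most $q(1-\theta_i)<q(1-\lambda_K)$. Data processing gives $D_E^{\mathbf b_i}(P_\lambda,\theta)\ge I_i$. These weights are therefore feasible in (2), and their price is the stated value.

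**Lower bound.** Let $\eta$ be feasible and fix $i>K$. Obtain $\theta\in\mathrm{Conf}(\lambda)$ by raising $\lambda_i$ to some $x\in(\lambda_K,\lambda_{K-1})$. Lists without $i$ have zero divergence.

Consider a list $\mathbf b$ containing $i$. Let $\rho$ be the probability that the user reaches $i$. Let $q'\le q$ be the probability of a later click, given that the user passes $i$. Split the outcomes into three groups: a click above $i$, a click below $i$, and a click on $i$ or no click.

Within each of the first two groups, $\theta$ and $\lambda$ have the same conditional law. Within the third, a click on $i$ is conditionally more likely under $\theta$. Erasing it with a suitable probability makes the conditional laws agree there too. The first group has probability $1-\rho$ under both instances, so the chain rule gives
$$D_E^{\mathbf b}(P_\lambda,\theta)\le\rho\,\mathrm{kl}\big(q'(1-\lambda_i),q'(1-x)\big)\le\mathrm{kl}\big(q(1-\lambda_i),q(1-x)\big).$$
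The last step is data processing for the map that keeps a $1$ with probability $q'/q$. Letting $x\downarrow\lambda_K$ in the constraint of (2) gives $\sum_{\mathbf b\ni i}\eta_{\mathbf b}\ge1/I_i$.

Each item $i>K$ in a list replaces an optimal item of attraction at least $\lambda_K$. Hence
$$\Delta_\lambda(\mathbf b)\ge(1-q)(1-\lambda_K)\Big(\prod_{i\in\mathbf b,\,i>K}\frac{1-\lambda_i}{1-\lambda_K}-1\Big)\ge(1-q)\sum_{i\in\mathbf b,\,i>K}(\lambda_K-\lambda_i).$$
Multiplying by $\eta_{\mathbf b}$ and summing over lists gives
$$\sum_{\mathbf b}\eta_{\mathbf b}\Delta_\lambda(\mathbf b)\ge(1-q)\sum_{i>K}\frac{\lambda_K-\lambda_i}{I_i},$$
which matches the upper bound. ∎
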